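# F-node-partition facets of the k-node-connected subgraph polytope: A short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Mahjoub, Diarrassouba, Mahjoub and Taktak (2017) that gives sufficient conditions for an F-node-partition inequality to define a facet of the k-node-connected subgraph polytope. We show that the theorem is false as printed, even for complete graphs. We then keep its hypotheses and read them, as its proof does, so that consecutive parts of the partition share the edge prescribed between them. In this setting we give a short proof that the inequality defines a facet if and only if every edge of its support passes a local matching test. For simple graphs whose outer parts are single nodes, we obtain the printed statement with no added assumption.

*Keywords:* k-node-connected graph, Polytope, Facets, F-node-partition inequality

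## 1. Introduction

A communication network survives the failure of any $k-1$ sites when its graph is $k$-node-connected. Cutting plane methods for designing such a network at least cost depend on strong inequalities, and hence on knowing which inequalities define facets.

Given a graph $G=(V,E)$, call $T\subseteq E$ a *solution* if $(V,T)$ is $k$-node-connected. Let $k\mathrm{NCSP}(G)$ be the convex hull of the incidence vectors of the solutions. Grötschel and Monma (1990) studied this polytope within a more general model. Mahjoub (1994) introduced F-partition inequalities for 2-edge-connectivity, and Bendali et al. (2010) studied them for $k$-edge-connectivity. Mahjoub et al. (2017) extended them to node connectivity; see also the thesis of M. Mahjoub (2017). Their Theorem 9, which we regard as the main result of that paper, asserts that the extended inequality defines a facet under five conditions. Its proof examines, through four cases and further subcases, where a separating node set can lie.

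That assertion cannot be proved as printed, because it has counterexamples. Under the five conditions, and with consecutive parts sharing their prescribed edge, we find the exact dimension of the face. This gives the facet property in every such instance in which it is true. The case analysis is replaced by one counting lemma, which certifies all the solutions we need. No result of Mahjoub et al. (2017) is used.

The tight solutions built from alternate edges of an odd cycle, and the idea of comparing them to identify coefficients, are taken from Mahjoub et al. (2017) and have antecedents in the edge-connectivity papers above. Our validity argument is the usual odd-set count for edge covers (see Schrijver, 2003). Attaching nodes to a highly connected graph through disjoint edges is also a standard device.

Section 2 states the conditions. Section 3 contains two lemmas, and Section 4 contains the theorem and the counterexamples. Section 5 concludes.

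We close this section with notation. Graphs have no loops but may have parallel edges. We write $[U,W]$ for the set of edges between disjoint node sets $U$ and $W$, and put $\delta(W)=[W,V\setminus W]$ and $x(D)=\sum_{e\in D}x(e)$. A graph is *$k$-node-connected* if any two of its nodes are joined by $k$ internally disjoint paths; a single node qualifies. We use two classical results (see Schrijver, 2003).

- *Menger–Whitney.* A graph with more than $k$ nodes is $k$-node-connected if and only if it stays connected whenever at most $k-1$ nodes are deleted.
- *König.* A bipartite graph with no matching of size $k$ has a set of at most $k-1$ nodes meeting every edge.

## 2. Formulation

Let $k\ge2$ and let $p\ge3$ be odd. Partition $V$ into a possibly empty set $Z$ and nonempty sets $V_0,V_1,\dots,V_p$. We reserve the word *part* for $V_1,\dots,V_p$, whose indices are read cyclically. Let $Z_i$ be the set of nodes of $Z$ with a neighbour in the part $V_i$, and suppose that $|Z_i|\le k-2$.

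The five conditions of Mahjoub et al. (2017), **assumed throughout**, are as follows.

1. $G[Z]$ is complete.
2. $G[V_i]$ is $(k+1)$-node-connected for $i=0,\dots,p$.
3. Each part $V_i$ has a set $S_i\subseteq\delta(V_i)$ of $k+1$ edges. It consists of one edge to each node of $Z_i$, a set $F_i$ of $k-|Z_i|-1$ edges to distinct nodes of $V_0$, one edge to $V_{i-1}$ and one edge to $V_{i+1}$. If $|V_i|\ge2$, then $S_i$ is a matching.
4. $G[Z\cup U_0]$ is complete for some $U_0\subseteq V_0$ with $|U_0|\ge k+1$.
5. For $i=1,\dots,p$, some set $R_i\subseteq F_i\cup F_{i+1}$ consists of $k-|Z_i|+1$ edges with distinct ends in $V_0$.

Put $F=\bigcup_iF_i$ and $C=V_0\cup Z$. Let $D$ be the set of edges outside $F$ that join two different sets among $V_0,\dots,V_p$, and let $B=E\setminus D$. Since $\sum_i(k-|Z_i|)-|F|=p$, the *F-node-partition inequality* is

$$x(D)\ge\frac{p+1}{2}.\tag{1}$$

Theorem 9 of Mahjoub et al. (2017) asserts that (1) defines a facet. Its proof lets a single edge between $V_i$ and $V_{i+1}$ play the role required by Condition 3 at both ends. We make this reading explicit, and assume it only where stated.

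**Sharing condition.** For each $i$, the sets $S_i$ and $S_{i+1}$ contain the same edge $e_i$ of $[V_i,V_{i+1}]$.

A *fan* at a part $V_i$ is a set of $k$ edges of $\delta(V_i)$ with distinct ends outside $V_i$ and, if $|V_i|\ge2$, distinct ends inside $V_i$. It is *local* if its outer ends lie in $C\cup V_{i-1}\cup V_{i+1}$. Thus any $k$ edges of $S_i$ form a local fan.

The edges of $B\cap\delta(V_i)$ have exactly $k-1$ outer ends, namely the nodes of $Z_i$ and the ends of $F_i$ in $V_0$. So every fan contains an edge of $D$. An edge $e\in D$ *serves* $V_i$ if $B\cup\{e\}$ contains a fan at $V_i$. It is *idle* if it serves no part. Let $I$ be the set of idle edges.

## 3. Dimension and validity

### 3.1. Dimension

The following lemma is the only place where we have to prove that a graph is $k$-node-connected.

**Lemma 1.** *Let $f\in E$ and $B\setminus\{f\}\subseteq T\subseteq E$. Suppose that $T$ contains a fan at every part, and that all but at most one of these fans are local. Then $T$ is a solution.*

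**Proof.** Delete from $(V,T)$ a set $X$ of at most $k-1$ nodes. By Condition 2, any two nodes of $V_i\setminus X$, $0\le i\le p$, are joined by $k+1$ internally disjoint paths in $G[V_i]$. Together $X$ and $f$ destroy at most $k$ of them, so $V_i\setminus X$ lies in one component. Likewise, by Condition 4, each node of $Z\setminus X$ keeps an edge to $U_0\setminus X$. Hence the nonempty set $C\setminus X$ lies in one component $K$.

Consider a part $V_i\not\subseteq X$. Each node of $X$ meets at most one edge of its fan, so some edge $g$ of the fan avoids $X$. If $g$ ends in $C$, then $V_i\setminus X\subseteq K$.

Suppose that the fan is local and $g$ does not end in $C$. Then $g$ joins $V_j\setminus X$ to $V_{j+1}\setminus X$, where $j\in\{i-1,i\}$. The set $R_j\cup(S_j\cap[V_j,Z])$ consists of $k+1$ edges of $B$ from $V_j\cup V_{j+1}$ to distinct nodes of $C$. Each node of $X$ meets at most one of them, by Condition 3 and because neither of these two parts is contained in $X$. So one of them avoids $X$ and differs from $f$. Again $V_i\setminus X\subseteq K$.

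Finally, if the fan at $V_i$ is the exceptional one, then all remaining nodes outside $V_i$ are now known to lie in $K$, and $g$ joins $V_i\setminus X$ to one of them. □

**Corollary 1.** *The polytope $k\mathrm{NCSP}(G)$ has dimension $|E|$.*

**Proof.** For every edge $f$, the set $S_i\setminus\{f\}$ contains a local fan. By Lemma 1, all the sets $E\setminus\{f\}$ are solutions, and so is $E$. Their incidence vectors are affinely independent. □

### 3.2. Validity

**Lemma 2.** *Every solution contains a fan at every part. Inequality (1) is valid, and a solution satisfying it with equality contains no idle edge.*

**Proof.** Suppose that a solution $T$ has no fan at $V_i$. Then some set $X$ of at most $k-1$ nodes, with $V_i\not\subseteq X$, meets every edge of $T\cap\delta(V_i)$. Indeed, if $V_i$ is a single node, take its neighbours in $(V,T)$. Otherwise $|V_i|\ge k+1$ by Condition 3, and König's theorem gives $X$. But then $X$ separates $V_i\setminus X$ from the nonempty set $V_0\setminus X$, a contradiction.

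It follows that $T\cap D$ meets all $p$ parts. An edge meets at most two parts and $p$ is odd, which gives (1).

If equality holds and $e\in T\cap D$, the other $(p-1)/2$ edges of $T\cap D$ miss some part $V_i$. The fan of $T$ at $V_i$ then lies in $B\cup\{e\}$, so $e$ serves $V_i$. □

By Corollary 1 and Lemma 2, an idle edge always prevents (1) from defining a facet, whether or not the sharing condition holds.

## 4. Facial aspect

We now show that, under the sharing condition, idle edges are the only obstruction.

**Theorem 1.** *Assume Conditions 1–5 and the sharing condition. Then the face $\mathcal F$ of $k\mathrm{NCSP}(G)$ defined by (1) has dimension $|E|-1-|I|$. In particular, (1) defines a facet if and only if no edge is idle.*

**Proof.** Let $A_i=(B\cap\delta(V_i))\cup\{e_{i-1},e_i\}$. Since $S_i\subseteq A_i$,

$$A_i\setminus\{f\}\ \text{ contains a local fan at }V_i,\quad\text{for every } i \text{ and every } f\in E.\tag{2}$$

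In particular, $e_i$ serves both $V_i$ and $V_{i+1}$. For an edge $e$ serving $V_i$, put

$$T(i,e)=B\cup\{e_{i+1},e_{i+3},\dots,e_{i+p-2}\}\cup\{e\}.$$

The $(p-1)/2$ edges in the middle set miss $V_i$ and meet every other part once. So $T(i,e)$ contains a fan at $V_i$ and, by (2), a local fan at every other part. By Lemma 1 it is a solution. It has $(p+1)/2$ edges in $D$, so its incidence vector lies in $\mathcal F$. In particular, $\mathcal F\ne\emptyset$.

Let $bx=\beta$ be any equation satisfied by all points of $\mathcal F$. For fixed $i$, the sets $T(i,e)$ differ only in $e$. Hence $b$ is constant on the edges serving $V_i$. As $e_i$ serves both $V_i$ and $V_{i+1}$, these constants coincide. Thus $b$ takes a single value on $D\setminus I$.

Now let $f\in B$. No edge of $B$ joins two parts, so we can choose $j$ such that $f$ leaves no part other than $V_j$. The set $T=T(j-1,e_{j-1})$ contains $e_{j-1}$ and $e_j$, and hence all of $A_j$. By (2), $T\setminus\{f\}$ has a local fan at $V_j$. The fans of $T$ at the other parts do not use $f$. By Lemma 1, $T\setminus\{f\}$ is a solution, and it also satisfies (1) with equality. Comparing it with $T$ gives $b(f)=0$.

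Therefore $bx=\beta$ is a linear combination of the equations

$$x(D)=\frac{p+1}{2},\qquad x(e)=0\quad(e\in I).$$

These hold on $\mathcal F$ by Lemma 2, and they are linearly independent because $e_1\in D\setminus I$. This gives the dimension of $\mathcal F$, and Corollary 1 gives the last assertion. □

**Remark 1.** The sharing condition was used only to obtain edges $e_i\in[V_i,V_{i+1}]$ satisfying (2). So the theorem holds whenever such edges exist. The proof of Mahjoub et al. (2017) asserts that each set $T(l-1,e_{l-1})$ is a solution, and remains one when an edge of $F_l\cup\delta(Z)$ is removed. By Lemma 2, these assertions imply (2). Thus our proof covers every instance in which they are correct.

The next two corollaries need only Conditions 1–5.

**Corollary 2.** *If $G$ is simple and every part is a single node, then (1) defines a facet.*

**Proof.** There is just one edge between consecutive parts, so the sharing condition holds. An edge $e\in D$ meets some part $V_i$. The node of $V_i$ already has $k-1$ neighbours through $B$, and $e$ supplies a new one because $G$ is simple. Hence $e$ serves $V_i$, and Theorem 1 applies. □

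**Corollary 3.** *If $G$ is simple and complete, then (1) defines a facet if and only if every part is a single node.*

**Proof.** Sufficiency is Corollary 2. Suppose that $|V_i|\ge2$ for some part. As $|Z_i|\le k-2$, there is an edge $uw\in F_i$ with $w\in V_0$. Take $u'\in V_i\setminus\{u\}$. The edge $u'w$ lies in $D$, because $F_i$ is a matching. It meets no other part and gives $V_i$ no new outer end, so it is idle. By Corollary 1 and Lemma 2, (1) does not define a facet. □

Finally, we show that neither the absence of idle edges nor the sharing condition can simply be omitted. In both examples $k=p=3$ and $Z=\emptyset$, and

$$V_0=\{w_1,\dots,w_6\},\qquad V_i=\{v_i^1,\dots,v_i^5\},\qquad F_i=\{v_i^1w_{2i-1},\,v_i^2w_{2i}\}\quad(i=1,2,3).$$

Each of $V_0,\dots,V_3$ induces a complete graph. We take $U_0=V_0$ and $R_i=F_i\cup F_{i+1}$. Inequality (1) reads $x(D)\ge2$.

**Example 1.** Let $G=K_{21}$, $e_i=v_i^3v_{i+1}^4$ and $S_i=F_i\cup\{e_{i-1},e_i\}$. Conditions 1–5 and the sharing condition hold. Let $g=v_1^1w_3\in D$.

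Deleting $v_i^1$ and $v_i^2$ shows that every solution has an edge of $D\setminus\{g\}$ at each part $V_i$. So $x(D\setminus\{g\})\ge2$ is valid. Inequality (1) is the sum of this inequality and $x(g)\ge0$, and does not define a facet.

This refutes Theorem 9 and Corollary 4 of Mahjoub et al. (2017). The step that fails there is the exchange of a cycle edge for an arbitrary edge of $\delta(V_0)\setminus F$.

**Example 2.** Let the edges between different sets be only those of $F$ and the six edges $v_i^3v_{i+1}^1$ and $v_i^4v_{i-1}^1$, $i=1,2,3$. Put

$$S_i=F_i\cup\{v_i^3v_{i+1}^1,\ v_i^4v_{i-1}^1\}.$$

Conditions 1–5 hold and no edge is idle, but the sharing condition fails. Deleting $v_i^1$ and $v_i^2$ shows that every solution uses one of the two edges of $S_i\setminus F_i$. These three pairs are disjoint, so $x(D)\ge3$ is valid and the face defined by (1) is empty.

## 5. Conclusion

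Under the conditions of Mahjoub et al. (2017) and the sharing condition, the F-node-partition inequality defines a facet exactly when no edge of its support is idle. The proof rests on one feasibility lemma and one family of tight solutions. When no cycle edges satisfy (2), the absence of idle edges is still necessary but is no longer sufficient, and we have not classified that case. We have also not examined the facet theorem of the same paper for SP-node-partition inequalities.
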